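# Order Compression Is Unbounded at VC-Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

An order compression scheme is a sample compression scheme that always reconstructs the last consistent hypothesis in a fixed list. The order compression number of a concept class is the smallest size of such a scheme, over all hypothesis spaces and all orders. Darnstädt, Kiss, Simon and Zilles showed that it equals the VC-dimension for several families of classes, and asked whether it is always linear in the VC-dimension.

We show that it is unbounded already at VC-dimension 3. For every $k$, we construct a finite class of VC-dimension at most 3 and Littlestone dimension at most $5k^2$ whose order compression number is at least $k$. The order compression number never exceeds the Littlestone dimension, so its worst-case growth is polynomial in the Littlestone dimension for every fixed VC-dimension $d\ge3$. For stable compression schemes, the growth is known to be at most polylogarithmic.

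Our classes contain all singletons. Among such classes the value 3 is best possible, since VC-dimension 2 then guarantees an order compression scheme of size at most 3.

*Keywords:* learning theory, sample compression schemes, VC-dimension, Littlestone dimension

## 1. Introduction

A sample compression scheme keeps a few examples of a labeled sample, in such a way that a hypothesis consistent with the whole sample can be recovered from them [1]. The sample compression conjecture asks for schemes whose size is linear in the VC-dimension $d$ of the concept class [2]. Moran and Yehudayoff [3] obtained schemes of size $2^{O(d)}$, and Cai et al. [4] recently reduced this to $O(d^2\log^2 d)$. Both constructions use side information.

Darnstädt, Kiss, Simon and Zilles [5] proposed to approach the conjecture through *order compression schemes*, which are determined by a total order on a hypothesis space. The smallest size of such a scheme for a class $\mathcal C$ is its *order compression number* $\mathrm{OCN}(\mathcal C)$. Their main result states that $\mathrm{OCN}(\mathcal C)$ equals the VC-dimension $\mathrm{VCD}(\mathcal C)$ for intersection-closed classes, classes of VC-dimension 1, Dudley classes and maximum classes.[^1] They also found classes with $\mathrm{OCN}=\frac32\mathrm{VCD}$, and left open how the two parameters relate in general.

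[^1]: The proper schemes claimed in [5] for maximum classes do not always exist, since Chalopin et al. [6] found a maximum class of VC-dimension 3 without corners. Of the four families, we use only the intersection-closed classes.

The lower bounds in [5] come from teaching: OCN is at least $\mathrm{RTD}^*$, the largest recursive teaching dimension of a restriction of the class. Progress on teaching has therefore raised the ratio $3/2$, first to $5/3$ [7] and recently to $\Omega(d)$ [8, 9, 10]. The resulting bound $\mathrm{OCN}=\Omega(d^2)$ is the limit of this method, because Hu et al. [11] proved that the recursive teaching dimension is $O(d^2)$.

In this paper we construct, for every $k\ge1$, a finite class $\mathcal C$ with
$$\mathrm{VCD}(\mathcal C)\le3,\qquad \mathrm{OCN}(\mathcal C)\ge k,\qquad \mathrm{Ldim}(\mathcal C)\le5k^2,$$
where Ldim denotes the Littlestone dimension [12]. This is Theorem 20. Together with two simple upper bounds, it has the following consequences.

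- No function of the VC-dimension bounds OCN, and this is witnessed in dimension 3. Since dimension 1 is covered by [5], only dimension 2 remains undecided.
- For classes containing all singletons, the threshold is exact: OCN is bounded on such classes of VC-dimension at most $d$ if and only if $d\le2$.
- For every $d\ge3$, the largest value of OCN on classes with $\mathrm{VCD}\le d$ and $\mathrm{Ldim}\le\ell$ lies between $\lfloor\sqrt{\ell/5}\rfloor$ and $\ell$.
- Ordering the hypotheses is far more restrictive than ordering the compressed sets. Zhou, Rong and Lin [13] give stable schemes of size $O(d\log^2(2+\ell/d))$ that use the first available compressed set in a fixed list. On our classes these have size $O(\log^2 k)$.

The proof raises OCN by one at a time. We take many copies of a class and look for a sample $T$ with two properties: it is compatible with every concept on some copy, and it pushes the scheme at least as far down its list as any sample on that copy does. Such a sample occupies one place in the compressed set. The difficulty is to provide enough candidates for $T$ without increasing the VC-dimension. For this purpose we construct set systems, called *traps*, which allow us to choose $T$ with at most one example in each copy.

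Several ingredients have a history. Order compression schemes give rise to LP-type problems in the sense of Sharir and Welzl [14], and Lemma 7 adapts Lovász's proof of the colorful Helly theorem (see [15]). Lemma 14 is an instance of the probabilistic construction of hypergraphs of large girth [16, 17]. Placing copies of a class along a sparse incidence structure, with prescribed patterns on neighboring copies, is also the basis of the teaching lower bound of Hanneke and Shaeiri [8]. Their construction is the closest published one that we know of, and its VC-dimension grows with the number of levels.

## 2. Preliminaries

All domains and classes are finite, and $[n]=\{1,\dots,n\}$. We identify a subset of the domain $X$ with its indicator function. A *sample* is a set of labeled examples $(x,b)\in X\times\{0,1\}$. It is *$\mathcal C$-realizable* if some concept in $\mathcal C$ is consistent with it. The *trace* of a set $C$ on a set $F$ is $C\cap F$, and $\mathcal C_{|F}$ is the family of traces of the members of $\mathcal C$. The VC-dimension of $\mathcal C$ is the largest size of a set $F$ that is *shattered*, meaning that all its subsets are traces.

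Our constructions preserve a property slightly stronger than having VC-dimension at most 3.

**Definition 1.** *A family* saturates *a four-element set $F$ if all six pairs and all four triples in $F$ are traces of its members on $F$. A family is* thin *if it saturates no four-element set.*

A thin family has VC-dimension at most 3, and it stays thin when singletons are added.

### 2.1. Order Compression

Let $\mathcal H\supseteq\mathcal C$ be a totally ordered hypothesis class. For a $\mathcal C$-realizable sample $S$, let $h(S)$ be the largest hypothesis consistent with $S$. The *cost* $w(S)$ is the number of hypotheses larger than $h(S)$. Clearly $S\subseteq S'$ implies $w(S)\le w(S')$. A *basis* of $S$ is a subset $B\subseteq S$ with $w(B)=w(S)$, or equivalently $h(B)=h(S)$.

**Definition 2 ([5]).** *The* order compression scheme *given by the ordered class $\mathcal H$ compresses a $\mathcal C$-realizable sample to a smallest basis $B$ and reconstructs $h(B)$. Its* size *is the least $k$ such that every $\mathcal C$-realizable sample has a basis with at most $k$ elements. The minimum size over all ordered classes $\mathcal H\supseteq\mathcal C$ is denoted by $\mathrm{OCN}(\mathcal C)$.*

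It is immediate that OCN cannot decrease when concepts are added to $\mathcal C$.

### 2.2. Littlestone Dimension

Consider a complete binary tree in which each inner node carries a point of the domain and has outgoing edges labeled 0 and 1. A family $\mathcal F$ *shatters* the tree if the examples along every root-to-leaf path form an $\mathcal F$-realizable sample. The *Littlestone dimension* $\mathrm{Ldim}(\mathcal F)$ is the largest depth of a shattered tree, with $\mathrm{Ldim}(\emptyset)=-1$. It does not increase when we pass to a subfamily or a restriction.

**Lemma 3.** *Let $\mathcal F$ be a family of sets, and let $a\ge0$ and $q\ge1$.*

1. *Suppose that, for any $q$ distinct points, the members containing all of them form a family of Littlestone dimension at most $a$. Then $\mathrm{Ldim}(\mathcal F)\le a+q$.*
2. *Adding one member to $\mathcal F$ increases $\mathrm{Ldim}(\mathcal F)$ by at most 1.*
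3. *Let $Y$ be a set. Suppose that, for every point outside $Y$, the members containing it form a family of Littlestone dimension at most $a$. Then $\mathrm{Ldim}(\mathcal F)\le\mathrm{Ldim}(\mathcal F_{|Y})+a+1$.*

*Proof.* For the first part, follow $q$ edges labeled 1 from the root of a shattered tree of depth at least $q$. The points met are distinct, and the remaining subtree is shattered by the members containing them. For the second part, follow the edge at the root that disagrees with the new member.

For the third part, let $b=\mathrm{Ldim}(\mathcal F_{|Y})$ and take a shattered tree of depth $n>b$. Some node at depth at most $b$ carries a point outside $Y$. The subtree below its edge labeled 1 has depth at least $n-b-1$ and is shattered by the members containing that point. Hence $n-b-1\le a$. □

## 3. Upper Bounds on the Order Compression Number

We first record the two upper bounds against which our construction should be measured. The first uses the familiar conversion of a mistake-bounded learner into a compression scheme [2], which is known to give stable schemes [18]. We check that it also gives an order compression scheme.

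**Proposition 4.** *Every non-empty class $\mathcal C$ satisfies $\mathrm{OCN}(\mathcal C)\le\mathrm{Ldim}(\mathcal C)$.*

*Proof.* Let $M$ be a realizable sample and $x$ a point. Among the concepts consistent with $M$, fixing at least one of the two labels of $x$ decreases the Littlestone dimension. Choose such a label and let the prediction $p(M,x)$ be the opposite one. If $M$ is not realizable, put $p(M,x)=0$.

Write $X=\{x_1,\dots,x_n\}$. Given $H\subseteq X$, start with $M=\emptyset$ and visit the points in order. If $H(x_i)\ne p(M,x_i)$, put $\mu_i=1$ and add $(x_i,H(x_i))$ to $M$. Otherwise put $\mu_i=0$. The vectors $\mu$ of two hypotheses first differ exactly where the hypotheses first differ. Order all subsets of $X$ so that a lexicographically smaller vector means a larger hypothesis.

Let $S$ be realizable, let $H=h(S)$, and let $M$ be the final sample obtained from $H$. If $\mu_i=1$ and $x_i$ does not occur in $S$, then flipping $H(x_i)$ gives a larger hypothesis consistent with $S$, which is impossible. Thus $M\subseteq S$. In particular $M$ is realizable, and so $|M|\le\mathrm{Ldim}(\mathcal C)$. Every hypothesis larger than $H$ first differs from $H$ at a point with $\mu_i=1$, and hence is inconsistent with $M$. Therefore $M$ is a basis of $S$. □

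**Proposition 5.** *If $\mathcal C$ contains all singletons and $\mathrm{VCD}(\mathcal C)\le2$, then $\mathrm{OCN}(\mathcal C)\le3$.*

*Proof.* Let $\mathcal H$ consist of all intersections of one or more concepts from $\mathcal C$. Suppose that $\mathcal H$ shatters a four-element set $F$. Each triple in $F$ is then an intersection of traces of $\mathcal C$, and so is itself a trace of $\mathcal C$. Fix $z\in F$. On $F\setminus\{z\}$, the four triples give the full set and all pairs, and the four singletons give all remaining subsets. This contradicts $\mathrm{VCD}(\mathcal C)\le2$.

Hence $\mathrm{VCD}(\mathcal H)\le3$. An intersection-closed class has an order compression scheme whose size is its VC-dimension [5, Theorem 28], so $\mathrm{OCN}(\mathcal C)\le\mathrm{OCN}(\mathcal H)\le3$. □

## 4. Heavy Sets and Traps

### 4.1. Heavy Sets

The following definition collects what we need to know about samples of large cost.

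**Definition 6.** *Let $k\ge t\ge1$. A* $(k,t)$-family *on a set $Y$ is a family of subsets of $Y$, called* heavy*, with the following properties.*

- (H1) *Every superset of a heavy set is heavy.*
- (H2) *Every heavy set has a heavy subset with at most $t$ elements.*
- (H3) *If $U_0,\dots,U_k$ are heavy, then there are sets $T_i\subseteq U_i$ with $|T_i|\le1$ whose union is heavy.*

**Lemma 7.** *Let $w$ be the cost function of an order compression scheme of size at most $k$ for $\mathcal C$. Fix $C\in\mathcal C$ and a number $\theta$. Call $U\subseteq X$ heavy if the sample $S_U=\{(x,C(x)):x\in U\}$ has cost at least $\theta$. Then the heavy sets form a $(k,k)$-family.*

*Proof.* Properties (H1) and (H2) follow from monotonicity of the cost and from the existence of small bases.

For (H3), choose sets $T_i\subseteq U_i$ with $|T_i|\le1$ whose union $T$ maximizes $w(S_T)$. Since $S_T$ has a basis with at most $k$ elements, we may assume that some $T_j$ is empty. Suppose that $w(S_T)<\theta$. Then $h(S_T)$ is inconsistent with $S_{U_j}$, since otherwise $w(S_{U_j})\le w(S_T)<\theta$. Put into $T_j$ a point of $U_j$ on which $h(S_T)$ and $C$ disagree. This strictly increases the cost, a contradiction. □

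**Lemma 8.** *Consider a $(k,t)$-family on $Y$ and disjoint sets $Y',P\subseteq Y$. The sets $U\subseteq Y'$ for which $U\cup P$ is heavy form a $(k,t)$-family on $Y'$. If $t\ge2$ and $Y'$ is not heavy, then they form a $(k,t-1)$-family.*

*Proof.* Property (H1) is clear. For (H2) and (H3), apply the same property to $U\cup P$ or to the sets $U_i\cup P$, and discard the chosen points that lie in $P$. If $Y'$ is not heavy, then every heavy subset of $U\cup P$ meets $P$, so at least one point is discarded in (H2). □

We call this the family on $Y'$ *relative to $P$*. Taking $P=\emptyset$ shows that a $(k,t)$-family can be restricted to any subset of its ground set.

**Definition 9.** *Let $k\ge t\ge1$, let $0<\varepsilon\le1$, and let $Z$ be a non-empty set. A* $(k,t,\varepsilon)$-trap over $Z$ *consists of a non-empty set $I$ and a family $\mathcal E$ of subsets of $I\times Z$ with the following properties. The sets $\{i\}\times Z$ are called* blocks.

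- (T1) *Every member of $\mathcal E$ has at most one point in each block.*
- (T2) *$\mathcal E$ is thin.*
- (T3) *$\mathrm{Ldim}(\mathcal E)\le9t-8$.*
- (T4) *For every $(k,t)$-family on $I\times Z$ with at least $\varepsilon|I|$ heavy blocks, some member of $\mathcal E$ is heavy.*

By (H3), the family of all sets with at most one point per block satisfies (T4) once $\varepsilon|I|\ge k+1$. Its VC-dimension, however, is $|I|$. The rest of this section shows that a thin family can do the same job.

### 4.2. Grids

We shall repeatedly meet many copies of a set $Y_0$, each containing a useful subset that is not known in advance. The next construction lines up copies with the same useful subset.

**Definition 10.** *Let $\mathcal Z$ be a non-empty family of non-empty subsets of $Y_0$, and let $I_Z$ be a non-empty set for each $Z\in\mathcal Z$. Put $\Omega=\prod_{Z\in\mathcal Z}I_Z$. The associated* grid *is $\Omega\times Y_0$, and its* fibers *are the sets $\{\omega\}\times Y_0$. A* line in direction $Z$ *is a set $\lambda\subseteq\Omega$ obtained by fixing all coordinates except the one indexed by $Z$. For such a line, the set $\lambda\times Z$ is called a* strip*. We identify it with $I_Z\times Z$.*

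**Lemma 11.**

1. *Two points in different fibers lie in at most one common strip.*
2. *If a four-element set $F$ meets at least two fibers and each triple in $F$ lies in a strip, then $F$ lies in a strip.*
3. *Suppose that some pairs $(\omega,Z)\in\Omega\times\mathcal Z$ are marked, and that at least $\delta|\Omega|$ elements $\omega$ occur in a marked pair. Then there is a strip $\lambda\times Z$ such that $(\omega,Z)$ is marked for at least $\delta|\lambda|/|\mathcal Z|$ elements $\omega\in\lambda$.*

*Proof.* Two distinct elements of a line differ in exactly one coordinate, so they determine both the direction and the line. This gives the first part. For the second, choose $x,y\in F$ in different fibers. The two triples containing $x$ and $y$ must lie in the same strip. For the third, some $Z$ is marked with at least $\delta|\Omega|/|\mathcal Z|$ elements $\omega$, and the lines in direction $Z$ partition $\Omega$. □

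We also use the following averaging fact. If a subset of a product $A\times B$ has density at least $\varepsilon$, then it has density at least $\varepsilon/2$ in $\{a\}\times B$ for at least $\varepsilon|A|/2$ elements $a\in A$.

### 4.3. Existence of Traps

Traps are built by induction on $t$. The main step produces a weaker object, in which two points per block are allowed. In a product $J\times[r]$, we call the sets $\{j\}\times[r]$ *rows* and the sets $J\times\{s\}$ *columns*.

**Lemma 12.** *Let $k\ge t\ge2$, and assume that $(k,t-1,\delta)$-traps exist over every non-empty set and for every $\delta\in(0,1]$. Then, for all $r\ge1$ and $\varepsilon\in(0,1]$, there are a non-empty set $J$ and a family $\mathcal A$ of subsets of $J\times[r]$ with the following properties.*

- (A1) *Every member of $\mathcal A$ has at most two points in each row.*
- (A2) *$\mathcal A$ is thin, even after all two-element subsets of rows are added to it.*
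- (A3) *$\mathrm{Ldim}(\mathcal A)\le9t-11$.*
- (A4) *For every $(k,t)$-family on $J\times[r]$ with at least $\varepsilon|J|$ heavy rows, some member of $\mathcal A$ is heavy.*

*Proof.* We add one column at a time. For $s=1,\dots,r$, put $\varepsilon_s=2^{s-r}\varepsilon$. We define a set $J_s$ and a family $\mathcal A_s$ of non-empty subsets of $J_s\times[s]$, and write $P_s=J_s\times\{s\}$ for the last column.

Let $J_1$ have one element, and let $\mathcal A_1=\{P_1\}$. For $s\ge2$ and each $Z\in\mathcal A_{s-1}$, choose a $(k,t-1,\varepsilon_{s-1}/|\mathcal A_{s-1}|)$-trap $(I_Z,\mathcal E_Z)$ over $Z$. Form the grid $\Omega_s\times Y_0$ for $Y_0=J_{s-1}\times[s-1]$ and $\mathcal Z=\mathcal A_{s-1}$. Each strip $\lambda\times Z$ carries a copy of $\mathcal E_Z$, whose members we call the *trap sets* of that strip. A trap set has at most one point in each fiber.

Put $J_s=\Omega_s\times J_{s-1}$, so that $J_s\times[s]$ is the disjoint union of the grid and $P_s$. Define
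$$\mathcal A_s=\{\text{all strips}\}\ \cup\ \{P_s\cup E: E\text{ is a trap set of some strip}\}.\tag{1}$$
We take $J=J_r$ and $\mathcal A=\mathcal A_r$. Properties (A1), (A2) and (A4) are proved for $\mathcal A_s$ by induction on $s$, with $\varepsilon_s$ in place of $\varepsilon$. They are trivial for $s=1$.

*Property (A1).* Strips inherit this property from $\mathcal A_{s-1}$. In each row, a set $P_s\cup E$ has one point of $P_s$ and at most one point of $E$.

*Property (A2).* Suppose that $F$ is saturated by $\mathcal A_s$ together with the two-element subsets of rows. All four triples in $F$ are then traces of $\mathcal A_s$. A member of $\mathcal A_s$ either contains or avoids $P_s$, so $|F\cap P_s|\le1$.

Suppose first that $F=\{p,x,y,z\}$ with $p\in P_s$. The trace $\{p,x,y\}$ comes from a set $P_s\cup E$, so $x$ and $y$ lie in different fibers. The traces $\{x,y\}$ and $\{x,y,z\}$ must therefore both come from strips. These are two different strips containing $x$ and $y$, contrary to Lemma 11(1).

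Thus $F$ lies in the grid. If it lies in one fiber, then every trace with at least two points comes from a strip or from a subset of a row. This contradicts (A2) for $\mathcal A_{s-1}$.

Otherwise $F$ lies in a strip $\Sigma$, by Lemma 11(2). The trace of $\Sigma$ is $F$. By Lemma 11(1), every pair or triple in $F$ that meets at least two fibers is therefore the trace of a trap set of $\Sigma$. If two points of $F$ shared a fiber, then adding a point of $F$ from another fiber would give such a triple, contrary to (T1). So the four points lie in different fibers, and the trap sets of $\Sigma$ saturate $F$. This contradicts (T2).

*Property (A4).* Suppose that at least $\varepsilon_s|J_s|$ rows are heavy. By averaging, there are at least $\varepsilon_{s-1}|\Omega_s|$ elements $\omega$ for which at least $\varepsilon_{s-1}|J_{s-1}|$ of the rows indexed by $(\omega,j)$ are heavy. For each such $\omega$, apply the induction hypothesis to the family on $\{\omega\}\times Y_0$ relative to $P_s$. It gives a set $Z\in\mathcal A_{s-1}$ for which $(\{\omega\}\times Z)\cup P_s$ is heavy.

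By Lemma 11(3), there is a strip $\Sigma$ in which a fraction at least $\varepsilon_{s-1}/|\mathcal A_{s-1}|$ of the blocks are heavy relative to $P_s$. If $\Sigma$ itself is heavy, we are done. If not, Lemma 8 shows that the family on $\Sigma$ relative to $P_s$ is a $(k,t-1)$-family. Then (T4) gives a trap set $E$ for which $P_s\cup E$ is heavy.

*Property (A3).* A point $x$ of $J\times[r]$ is described by coordinates $\omega_q(x)\in\Omega_q$ for $2\le q\le r$ and a column number $c(x)$. For distinct points $x,y$, let $\Delta(x,y)$ be the largest $q$ with $\omega_q(x)\ne\omega_q(y)$, or 1 if there is none.

Let $A\in\mathcal A$, and call the largest column number $s$ occurring in $A$ its *height*. Unfolding (1) gives sets $A_q\in\mathcal A_q$ for $s\le q\le r$ with
$$A_s=P_s\cup E,\qquad A_q=\lambda_q\times A_{q-1}\quad(s<q\le r),\qquad A_r=A.$$
Here $E$ is a trap set (or $E=\emptyset$ if $s=1$), and $\lambda_q$ is a line in direction $A_{q-1}$. A line is determined by its direction and one element. Hence $A$ is determined by any one of the sets $A_q$ together with one point of $A$. Since two elements of a line determine its direction, we obtain:
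$$\text{at most one member of height less than }\Delta(x,y)\text{ contains both }x\text{ and }y.\tag{2}$$

Now suppose that $A$ contains $x,y$ and has height $s\ge\Delta(x,y)$. Then $x$ and $y$ lie in the same copy of $A_s=P_s\cup E$. Either one of them lies in column $s$, or both lie in $E$, in which case $\Delta(x,y)=s$. In both cases,
$$s=\max\{c(x),c(y),\Delta(x,y)\}.$$
Also $s\ge2$, since $A_1$ has only one point. So, with at most one exception, the members containing $x$ and $y$ have this same height $s$. Let $\mathcal G$ be the family of these members.

Let $Y$ be the copy of $J_s\times[s]$ consisting of the points $z$ with $c(z)\le s$ and $\omega_q(z)=\omega_q(x)$ for all $q>s$. A point $z\notin Y$ that lies in a member of $\mathcal G$ has $\Delta(x,z)>s$. By (2), it lies in only one member. Lemma 3(3) thus gives $\mathrm{Ldim}(\mathcal G)\le\mathrm{Ldim}(\mathcal G_{|Y})+1$.

The members of $\mathcal G_{|Y}$ have the form $P_s\cup E$, and the common part $P_s$ does not affect the Littlestone dimension. Two points of a trap set $E$ determine its strip. Hence $\mathrm{Ldim}(\mathcal G_{|Y})\le(9(t-1)-8)+2=9t-15$, by Lemma 3(1) and (T3). Allowing for the exceptional member, the members of $\mathcal A$ containing $x$ and $y$ form a family of Littlestone dimension at most $9t-13$. A further application of Lemma 3(1) proves (A3). □

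**Theorem 13.** *For all $k\ge t\ge1$ and $\varepsilon\in(0,1]$, there is a $(k,t,\varepsilon)$-trap over every non-empty set $Z$.*

*Proof.* Fix $k$ and use induction on $t$. For $t=1$, take a single block and let $\mathcal E$ consist of its singletons. Property (T4) follows from (H1) and (H2), and the other properties are clear.

Let $t\ge2$. Put $m=\lceil2(k+1)/\varepsilon\rceil$ and $Y_0=[m]\times Z$. Let $\mathcal Z$ consist of all non-empty sets $U\subseteq Y_0$ with at most one point in each set $\{i\}\times Z$. For $U\in\mathcal Z$, apply Lemma 12 with $r=|U|$ and with $\varepsilon/(2|\mathcal Z|)$ in place of $\varepsilon$. Identifying $[r]$ with $U$, we obtain a family $\mathcal A_U$ on a set $J_U\times U$.

Form the grid $\Omega\times Y_0$ with $\Omega=\prod_UJ_U$. It equals $I\times Z$ for $I=\Omega\times[m]$. Place a copy of $\mathcal A_U$ on every strip $\lambda\times U$, and let $\mathcal E$ be the union of these families. The rows of a strip are its non-empty intersections with fibers.

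Property (T1) holds because a strip has at most one point in each block.

By (A1), any three points of a member of $\mathcal E$ meet at least two fibers, and hence determine the strip on which the member was placed. Lemma 3(1) and (A3) give $\mathrm{Ldim}(\mathcal E)\le(9t-11)+3$, which is (T3).

If $\mathcal E$ saturates $F$, then every triple in $F$ meets at least two fibers, and $F$ lies in a strip $\lambda\times U$ by Lemma 11(2). By Lemma 11(1), all triples in $F$, and all pairs not contained in a row, are traces of the copy of $\mathcal A_U$ on this strip. This contradicts (A2) and proves (T2).

Finally, suppose that at least $\varepsilon|I|$ blocks are heavy. By averaging, at least $\varepsilon|\Omega|/2$ fibers contain at least $\varepsilon m/2\ge k+1$ heavy blocks each. By (H3) and (H1), each of these fibers contains a heavy set $\{\omega\}\times U$ with $U\in\mathcal Z$. Lemma 11(3) gives a strip in which a fraction at least $\varepsilon/(2|\mathcal Z|)$ of the rows are heavy. Now (A4) yields (T4). □

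## 5. Raising the Order Compression Number

Throughout this section, $\mathcal C$ is a thin class over $X$ with $\mathrm{OCN}(\mathcal C)\ge k\ge1$. We construct a thin class $\mathcal C'$ with $\mathrm{OCN}(\mathcal C')\ge k+1$.

### 5.1. The Construction

We use hypergraphs whose edges are tuples of distinct vertices. The *incidence graph* of such a hypergraph is the bipartite graph joining each edge to its entries.

**Lemma 14.** *Let $n,g\ge2$, let $\delta\in(0,1]$, and let $\Gamma$ be a finite set of colors. There is a hypergraph on a non-empty set $V$ whose edges are $n$-tuples, each with a color from $\Gamma$, such that:*

1. *the incidence graph has no cycle of length at most $g$;*
2. *for every color and all sets $V_1,\dots,V_n\subseteq V$ of size at least $\delta|V|$, some edge of that color lies in $V_1\times\dots\times V_n$.*

*Proof.* Let $|V|=N$ be large and put $a=\lceil8n\delta^{-n}\rceil$. For each color, draw $aN$ tuples independently and uniformly from $V^n$. For a fixed color and fixed sets $V_1,\dots,V_n$, the expected number of tuples in their product is at least $8nN$. By the Chernoff bound, there are fewer than $4nN$ such tuples with probability at most $e^{-nN}$. There are at most $|\Gamma|2^{nN}$ choices of a color and sets. So, with probability tending to 1, each choice receives at least $4nN$ tuples.

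The expected number of tuples with a repeated entry is at most $|\Gamma|an^2$. For $j\ge2$, the expected number of cycles of length $2j$ in the incidence graph is at most
$$N^j(|\Gamma|aN)^j(n^2/N^2)^j=(|\Gamma|an^2)^j.$$
These bounds do not depend on $N$. By Markov's inequality, with probability tending to 1 we can remove all repeated entries and all cycles of length at most $g$ by deleting at most $N$ tuples. The remaining tuples have both properties. □

Fix a $(k,k,1)$-trap $(I,\mathcal E)$ over $X$. Apply Lemma 14 with $n=|I|+|\mathcal E|$, $g=25$, $\delta=1/(2|\mathcal C|)$ and $\Gamma=\mathcal C$. Index the positions in a tuple by the disjoint union of $I$ and $\mathcal E$. Thus an edge $e$ has a color $C_e\in\mathcal C$, an *input* $e(i)$ for each $i\in I$, and an *output* $e(E)$ for each $E\in\mathcal E$.

The new domain is $V\times X$, and we write $X_v=\{v\}\times X$. For an edge $e$, a set $E\in\mathcal E$ and a vertex $v$, put
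$$E_e=\{(e(i),x):(i,x)\in E,\ x\in C_e\},\qquad K_v=\bigcup_{(e,E):\ e(E)=v}E_e.$$

**Definition 15.** *The class $\mathcal C'$ consists of the concepts*
$$D_{v,C}=(\{v\}\times C)\cup K_v\quad(v\in V,\ C\in\mathcal C),\qquad D_e=\bigcup_{i\in I}D_{e(i),C_e}\quad(e\text{ an edge}).$$
*The vertex $v$ is* active *in $D_{v,C}$, and the inputs of $e$ are* active *in $D_e$. If a concept has several descriptions, we fix one of them.*

Each description has a *support* in the incidence graph. The support of $D_{v,C}$ consists of $v$ and all paths $v,f,u$ in which $v$ is an output and $u$ is an input of the edge $f$. The support of $D_e$ is obtained by joining $e$ to the supports of the concepts $D_{e(i),C_e}$ at the vertices $e(i)$.

Since there are no short cycles, distinct paths of this kind from the root ($v$ or $e$) have distinct endpoints. The support is therefore a tree of diameter at most 6. Over an active vertex, the concept is a copy of $C$ or $C_e$, respectively. Over the endpoint $u$ of a path $v,f,u$ with $v=f(E)$, it equals $E_f\cap X_u$. Over all other vertices it is empty.

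Let $\mathcal T$ be a subtree of the incidence graph, and let $f$ be an edge of the hypergraph that is a node of $\mathcal T$. The components of $\mathcal T-f$ are the *branches at $f$*. Each contains exactly one entry of $f$, and is accordingly an *input branch* or an *output branch*. We say that a point of $X_u$ lies in the branch containing $u$.

**Lemma 16.** *Let $D\in\mathcal C'$.*

1. *If $v$ is active in $D$, then $D\supseteq K_v$ and $D\cap X_v$ is a copy of a concept from $\mathcal C$. Otherwise $|D\cap X_v|\le1$.*
2. *Two distinct vertices are both active in at most one concept.*
3. *Suppose that $\mathcal T$ contains the support of $D$ and that $D$ meets at least two branches at $f$. Then either $D=D_f$, and $D$ meets only input branches, or some output $v=f(E)$ is active in $D$, and the part of $D$ outside the branch of $v$ is exactly $E_f$.*

*Proof.* The first part follows from the description above and (T1). The second holds because two vertices lie in at most one common edge.

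In the third part, the support of $D$ is connected and so contains $f$. Either $f$ is its root, or $f$ is reached from an active output $v=f(E)$. In the latter case, the only vertices of the support outside the branch of $v$ are the inputs of $f$, and over them $D$ equals $E_f$. □

### 5.2. The Lower Bound

**Lemma 17.** $\mathrm{OCN}(\mathcal C')\ge k+1$.

*Proof.* Suppose that an ordered class $\mathcal H'\supseteq\mathcal C'$ gives a scheme of size at most $k$, with cost function $w$. For $v\in V$ and $C\in\mathcal C$, the sample
$$S_{v,C}=\{((v,x),C(x)):x\in X\}$$
is realized by $D_{v,C}$. Put $W(v)=\max_{C\in\mathcal C}w(S_{v,C})$, and let $\theta$ be a median of the numbers $W(v)$.

At least half of the vertices satisfy $W(v)\ge\theta$. Hence there is a concept $C\in\mathcal C$ with $w(S_{v,C})\ge\theta$ for at least $\delta|V|$ vertices $v$. Also, at least half of the vertices satisfy $W(v)\le\theta$. By Lemma 14, there is an edge $e$ of color $C$ with
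$$w(S_{e(i),C})\ge\theta\quad\text{for all }i\in I,\qquad W(e(E))\le\theta\quad\text{for all }E\in\mathcal E.$$

Apply Lemma 7 to the concept $D_e$, and restrict the resulting $(k,k)$-family to $\bigcup_iX_{e(i)}$, which we identify with $I\times X$. All blocks are heavy. By (T4), there is a set $E\in\mathcal E$ for which the sample
$$T=\{((e(i),x),C(x)):(i,x)\in E\}$$
has cost at least $\theta$.

Let $v=e(E)$ and identify $X_v$ with $X$. For every $\tilde C\in\mathcal C$, the concept $D_{v,\tilde C}$ equals $E_e$ over the inputs of $e$, and so is consistent with $T$. Consequently, for every $\mathcal C$-realizable sample $S$ on $X_v$, the sample $T\cup S$ is $\mathcal C'$-realizable, and
$$w(S)\le\theta\le w(T).\tag{3}$$

Let $\mathcal H$ consist of the restrictions to $X_v$ of those hypotheses in $\mathcal H'$ that are consistent with $T$. Then $\mathcal H\supseteq\mathcal C$. As in [5, Theorem 14], order the restrictions by their largest representatives, taken here among the hypotheses consistent with $T$. The largest member of $\mathcal H$ consistent with $S$ is then the restriction of the largest member of $\mathcal H'$ consistent with $T\cup S$. Hence $B\subseteq S$ is a basis of $S$ for $\mathcal H$ whenever $w(T\cup B)=w(T\cup S)$.

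Given $S$, choose a basis $B_T\cup B$ of $T\cup S$ with at most $k$ elements, where $B_T\subseteq T$ and $B\subseteq S$. If $B_T\ne\emptyset$, then $|B|\le k-1$, and monotonicity gives $w(T\cup B)=w(T\cup S)$. If $B_T=\emptyset$, then (3) gives
$$w(T\cup S)=w(B)\le w(T)\le w(T\cup S),$$
so the empty set is a basis of $S$ for $\mathcal H$. In both cases $S$ has a basis with at most $k-1$ elements. This contradicts $\mathrm{OCN}(\mathcal C)\ge k$. □

### 5.3. The Dimensions of the New Class

Since the incidence graph has no cycle of length at most 25, each ball of radius 12 in it induces a tree.

**Lemma 18.** *$\mathcal C'$ is thin.*

*Proof.* Suppose that $\mathcal C'$ saturates $F$. If $F$ lies in a single set $X_v$, then Lemma 16(1) shows that $\mathcal C$ saturates a copy of $F$. So $F$ meets at least two of the sets $X_v$.

Let $\mathcal T$ be the ball of radius 12 around the vertex of one point of $F$. Any two points of $F$ lie in a common concept, so $\mathcal T$ contains the support of every concept that meets $F$. Call an edge $f$ *separating* if $F$ meets at least two branches at $f$. Separating edges exist, since any edge on the path between the vertices of two points of $F$ is one.

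*Claim.* For every separating edge $f$, there are a point $p_f\in F$ and an output $v_f$ of $f$ such that:

- $F\setminus\{p_f\}$ lies in the branch of $v_f$;
- $p_f\in K_{v_f}$;
- $v_f$ is active in every concept containing $p_f$ and another point of $F$.

Suppose first that $F$ meets only input branches at $f$. By Lemma 16(3), every trace on $F$ that meets at least two branches is the trace of $D_f$ or of a set $E_f\subseteq D_f$. Every point of $F$ belongs to such a trace, so $F\subseteq D_f$. Hence every pair or triple in $F$ that meets at least two branches is the trace of a set $E_f$. These sets have at most one point in each branch, so the triples force the four points into different branches. The sets $E_f$ therefore saturate $F$. They form a copy of the restriction of $\mathcal E$ to $I\times C_f$, which contradicts (T2).

Thus some $q\in F$ lies in the branch of an output $v_f=f(E)$. For each $p\in F$ outside this branch, Lemma 16(3), applied to a concept with trace $\{p,q\}$, gives $E_f\cap F=\{p\}$. So there is exactly one such point $p_f$, and $p_f\in E_f\subseteq K_{v_f}$. The last assertion of the claim also follows from Lemma 16(3).

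Now fix a separating edge $f$. Write $p=p_f$, $v=v_f$ and $F=\{p,x,y,z\}$.

*Case 1: $x,y,z$ lie in the same set $X_u$.* Both $u$ and $v$ are active in the concepts with traces $\{p,x,y\}$ and $\{p,x,z\}$. By Lemma 16(2), $u=v$. But then $v$ is active in a concept with trace $\{x,y\}$, and this concept contains $K_v\ni p$, a contradiction.

*Case 2: $x,y,z$ do not lie in the same set $X_u$.* There is an edge $f'$ at which these three points meet at least two branches. By the claim, $p_{f'}$ is one of them, say $x$. Both $v$ and $v_{f'}$ are active in the concepts with traces $\{p,x\}$ and $\{p,x,y\}$. Hence $v=v_{f'}$, and so $x\in K_v$. But $v$ is active in a concept with trace $\{p,y\}$, and this concept then contains $x$, a contradiction. □

**Lemma 19.** $\mathrm{Ldim}(\mathcal C')\le\mathrm{Ldim}(\mathcal C)+9k-3$.

*Proof.* Put $\ell=\mathrm{Ldim}(\mathcal C)$, and let $\mathcal C'_v$ be the family of concepts in which $v$ is active. By Lemma 16(1), its restriction to $X_v\cup K_v$ has Littlestone dimension at most $\ell$. If a member of $\mathcal C'_v$ contains a point outside $X_v\cup K_v$, then it is a concept $D_e$, and there is a path of length at most 4 from $v$ to the vertex of that point whose first step leads to $e$. Paths of this length are unique, so the point determines the member. Lemma 3(3) gives
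$$\mathrm{Ldim}(\mathcal C'_v)\le\ell+1.\tag{4}$$

Let $x,y$ be distinct points that lie in a common concept, and let $\mathcal G$ be the family of all concepts containing both. If $x,y\in X_v$, then $\mathcal G\subseteq\mathcal C'_v$, and (4) applies.

Otherwise, let $\mathcal T$ be the ball of radius 12 around the vertex of $x$, and let $f$ be an edge on the path between the vertices of $x$ and $y$. Put $Y=\bigcup_iX_{f(i)}$. By Lemma 16(3), each concept in $\mathcal G\setminus\{D_f\}$ has an active output $f(E)$, has trace $E_f$ on $Y$, and has all its other points in the branch of $f(E)$. By (T3), the traces on $Y$ form a family of Littlestone dimension at most $9k-8$. The members of $\mathcal G\setminus\{D_f\}$ containing a given point outside $Y$ all belong to one family $\mathcal C'_{f(E)}$. Parts 2 and 3 of Lemma 3, together with (4), give
$$\mathrm{Ldim}(\mathcal G)\le(9k-8)+(\ell+1)+1+1=\ell+9k-5.$$
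This bound thus holds for all pairs $x,y$, and Lemma 3(1) completes the proof. □

## 6. Separating OCN from VCD

We can now prove the main result.

**Theorem 20.** *For every $k\ge1$, there is a finite concept class $\mathcal D_k$, containing all singletons of its domain, such that*
$$\mathrm{VCD}(\mathcal D_k)\le3\qquad\text{and}\qquad k\le\mathrm{OCN}(\mathcal D_k)\le\mathrm{Ldim}(\mathcal D_k)\le5k^2.$$

*Proof.* Let $\mathcal C_1$ consist of the two subsets of a one-point domain. It is thin, and $\mathrm{OCN}(\mathcal C_1)=\mathrm{Ldim}(\mathcal C_1)=1$. Obtain $\mathcal C_{j+1}$ from $\mathcal C_j$ by the construction of Section 5 with parameter $j$. By Lemmas 17, 18 and 19, the class $\mathcal C_k$ is thin, has order compression number at least $k$, and satisfies
$$\mathrm{Ldim}(\mathcal C_k)\le1+\sum_{j=1}^{k-1}(9j-3)\le1+\tfrac92k(k-1).$$

Let $\mathcal D_k$ be $\mathcal C_k$ together with all singletons. It is thin, so its VC-dimension is at most 3, and its order compression number is still at least $k$. Lemma 3(1) with $q=2$ gives $\mathrm{Ldim}(\mathcal D_k)\le3+\frac92k(k-1)\le5k^2$. The remaining inequality is Proposition 4. □

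Combining the theorem with Proposition 5 and Proposition 4, respectively, gives the following two statements.

**Corollary 21.** *The order compression number is bounded on the classes that contain all singletons and have VC-dimension at most $d$ if and only if $d\le2$.*

**Corollary 22.** *For all $d\ge3$ and $\ell\ge5$, the largest order compression number of a finite class with VC-dimension at most $d$ and Littlestone dimension at most $\ell$ lies between $\lfloor\sqrt{\ell/5}\rfloor$ and $\ell$.*

The classes $\mathcal D_k$ also separate OCN from related parameters. A finite class of VC-dimension $d$ has recursive teaching dimension $O(d^2)$ [11], and the same bound applies to all its restrictions. If its Littlestone dimension is $\ell$, then it has a stable compression scheme of size $O(d\log^2(2+\ell/d))$ without side information [13, Theorem 1]. Here *stable* means that deleting examples outside the compressed set does not change the compressed set. Thus:

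**Corollary 23.** *As $k\to\infty$, the classes $\mathcal D_k$ have $\mathrm{RTD}^*(\mathcal D_k)=O(1)$ and stable compression schemes of size $O(\log^2k)$. Hence OCN is bounded neither by a function of $\mathrm{RTD}^*$ nor by a polynomial in the smallest size of a stable compression scheme.*

## 7. Conclusions

The equality of OCN and VCD on structured families has no general counterpart, however much loss in terms of the VC-dimension is allowed. From VC-dimension 3 on, the worst case for order compression is governed by the Littlestone dimension, up to a polynomial. In particular, the sample compression conjecture cannot be proved by order compression schemes alone.

Our results leave the following questions open.

- Is OCN bounded on all classes of VC-dimension 2? By Proposition 5, in any counterexample the addition of the singletons must increase the VC-dimension.
- Can OCN be linear in the Littlestone dimension at a fixed VC-dimension? The quadratic loss in Theorem 20 arises because Lemma 19 pays for a trap at every level.
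- How fast can OCN grow with $|\mathcal C|$ at a fixed VC-dimension? Proposition 4 gives the upper bound $\log_2|\mathcal C|$. Our classes are very large, and we have not tried to control their cardinality.

## References

[1] N. Littlestone, M. K. Warmuth, Relating data compression and learnability, Tech. rep., University of California at Santa Cruz (1986).

[2] S. Floyd, M. K. Warmuth, Sample compression, learnability, and the Vapnik-Chervonenkis dimension, Machine Learning 21 (3) (1995) 269–304.

[3] S. Moran, A. Yehudayoff, Sample compression schemes for VC classes, J. ACM 63 (3) (2016), Article 21.

[4] Y. Cai, V. Gupta, Y. Jiang, C. Liaw, A. Mehta, S. Moran, G. Velegkas, D. Wang, M. K. Warmuth, Near-quadratic sample compression for all VC classes, arXiv:2611.25011 (2026).

[5] M. Darnstädt, T. Kiss, H. U. Simon, S. Zilles, Order compression schemes, Theoretical Computer Science 620 (2016) 73–90.

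[6] J. Chalopin, V. Chepoi, S. Moran, M. K. Warmuth, Unlabeled sample compression schemes and corner peelings for ample and maximum classes, in: ICALP 2019, Vol. 132 of LIPIcs, 2019, pp. 34:1–34:15.

[7] X. Chen, Y. Cheng, B. Tang, On the recursive teaching dimension of VC classes, in: Advances in Neural Information Processing Systems 29, 2016.

[8] S. Hanneke, A. Shaeiri, Refuting the RTD, NCTD, and stable sample compression conjectures, arXiv:2612.23478 (2026).

[9] F. Benevides, A. da Cunha, A. Ibiapina, R. F. Moura, Quadratic lower bounds for recursive teaching, no-clash teaching and stable sample compression, arXiv:2612.21318 (2026).

[10] Chen et al., Quadratic lower bound for recursive teaching dimension of finite VC classes, arXiv:2612.20212 (2026).

[11] L. Hu, R. Wu, T. Li, L. Wang, Quadratic upper bound for recursive teaching dimension of finite VC classes, in: COLT 2017, Vol. 65 of PMLR, 2017, pp. 1147–1156.

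[12] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Machine Learning 2 (4) (1988) 285–318.

[13] J. Zhou, H. Rong, C. Lin, Stable sample compression and recursive teaching at finite Littlestone dimension, arXiv:2612.25536 (2026).

[14] M. Sharir, E. Welzl, A combinatorial bound for linear programming and related problems, in: STACS 1992, Vol. 577 of Lecture Notes in Computer Science, Springer, 1992, pp. 569–579.

[15] I. Bárány, A generalization of Carathéodory's theorem, Discrete Mathematics 40 (1982) 141–152.

[16] P. Erdős, A. Hajnal, On chromatic number of graphs and set-systems, Acta Math. Acad. Sci. Hungar. 17 (1966) 61–99.

[17] J. Nešetřil, V. Rödl, On a probabilistic graph-theoretical method, Proc. Amer. Math. Soc. 72 (1978) 417–421.

[18] N. Zhivotovskiy, Optimal learning via local entropies and sample compression, arXiv:1706.01124 (2017).
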